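# Dynamic Programming Against a Time-Homogeneous Adversary in Diffusive Robust MDPs: A Dichotomy in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller who faces a fixed unknown transition kernel can learn it. For this reason, the dynamic programming principle (DPP) can fail for robust Markov decision processes with a history-dependent controller and a time-homogeneous, non-convex, S-rectangular adversary. We ask whether some Bellman equation recovers the value in systems whose size grows with the horizon, such as queues in heavy traffic. We study uniformly elliptic nearest-neighbor models on $\{0,\dots,n-1\}^d$ with drift $O(1/n)$ and horizon $n^2$. Rewards and ambiguity sets may vary arbitrarily with the state, subject to a Lipschitz condition linking the admissible drifts to the variances.

For $d\le2$, an explicit inf-sup-inf equation gives the value up to a uniformly vanishing error, while the usual robust Bellman equation can be wrong by a constant. For $d\ge3$, every equation that uses only the model data of the current state, and is classical at states without choices, is wrong by a constant on some periodic model. For isotropic periodic models with $d\ge3$, we find the correct equation, which involves Pólya's return probability. If only the drift is ambiguous, the usual equation is accurate to $O(n^{-1/2})$ in every dimension.

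## 1 Introduction

Most algorithms for distributionally robust reinforcement learning solve a robust Bellman equation. Wang, Si, Blanchet and Zhou [1] determined which formulations of a robust Markov decision process (RMDP) justify this. One exception they found is a natural model of the gap between simulation and deployment. The real environment is a fixed MDP with a kernel in a non-convex S-rectangular set, and the controller may use its observations. In their counterexample, the controller identifies the kernel at a state and exploits it on later visits.

Two questions remain for the inventory and queueing systems that motivate this framework.

1. **Does the failure matter at scale?** Their horizons are long, but their state spaces are also large. In a two-dimensional heavy-traffic model, the horizon is comparable to the number of states, and most states are never seen.
2. **If it matters, what replaces the equation?** Dynamic programming over posterior distributions is valid, but it gives up the recursion over states that made rectangularity attractive.

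We answer both questions for nearest-neighbor systems under diffusion scaling.

### 1.1 Results and Methodology

The state moves on $\{0,\dots,n-1\}^d$ with variances bounded below and drift $O(1/n)$, and $\gamma=1-n^{-2}$. Section 2.2 gives the full assumptions. Table 1 describes the normalized max-min value of a randomized history-dependent controller against a time-homogeneous adversary.

**Table 1.** Equations for the value. Errors are uniform over each class, and $\alpha,c>0$ are constants.

| Models | Equation | Error | Result |
|---|---|---|---|
| Any $d$; convex variance sets, chosen independently of arbitrary drift sets | ✔ usual sup-inf | $O(n^{-1/2})$ | Corollary 1 |
| $d=1$ | ✔ inf-sup-inf | $O(n^{-1/3})$ | Theorem 2 |
| $d=2$ | ✔ inf-sup-inf | $O((\log n)^{-\alpha})$ | Theorem 2 |
| $d\ge3$, periodic, isotropic | ✔ return-weighted | $O(n^{-\alpha})$ | Theorem 4 |
| $d\ge3$, periodic, general | ✗ no statewise equation | $\ge c$ | Theorem 5 |

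The main result is the dichotomy formed by Theorems 2 and 5: **a statewise Bellman equation is asymptotically exact over all periodic diffusive models if and only if $d\le2$.** The negative half needs two actions, an ellipticity constant of at most $1/(2d)$, and even $n$. Statewise equations are specified in Definition 1.

Three mechanisms produce this picture.

**Drift cannot be learned.** Identifying the drift at a state takes order $n^2$ visits, and no policy obtains more than $O(n)$ in expectation.

**Variance is learned in low dimensions.** For $d\le2$, every controlled walk spends almost all of its time at states it has already visited many times. The adversary therefore effectively announces its variance and conceals its drift. A second-difference estimate shows that exploration is cheap, even when the model data are not smooth.

**In higher dimensions, learning stays incomplete.** What the controller gains at a state depends on the probability of coming back. That probability is not determined by the data of the state.

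For a lattice version of the counterexample in [1], the usual equation predicts $4/7$. The true limit is $2/3$ for $d\le2$ and approximately $0.614$ for $d=3$. In two dimensions the same example shows that the error in Theorem 2 can be at least $c/\log n$.

### 1.2 Literature Review

Robust dynamic programming under rectangularity goes back to [2, 3, 4]. The closest work is [1]. Besides its counterexamples, it proves that the DPP holds when the sup-inf and inf-sup Bellman equations have the same solution. It also constructs learning policies that are asymptotically optimal as the horizon grows. Grand-Clément, Si and Wang [5] characterize the ambiguity sets that are exactly compatible with dynamic programming.

For time-homogeneous adversaries, Wang and Si [6] identify the average-reward value under weak communication with the smallest optimal gain over the ambiguity set. These long-horizon results use the time available to learn a given model. Standard regret bounds such as [7] are vacuous in our regime. Li and Zhou [8] prove a Bayesian duality and a DPP on the space of priors. Our upper bounds also use priors, but our equations have one unknown per state.

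Our models are of the type used to approximate controlled diffusions [9]. For simple random walk, the dichotomy in the number of visited sites is due to Dvoretzky and Erdős [10]. Controlled martingales can behave very differently at a given site [11], so we need bounds that are uniform over controls. Angel, Holmes and Ramírez [12] proved sublinear range for one self-interacting planar walk.

Lemmas 2 and 3 are tools, and their main ingredients are borrowed. Lemma 2 is a discrete form of the Bernstein–Talenti estimate [13]. Lemma 3 uses the reverse Hölder method of Fabes and Stroock [14] and Coifman and Fefferman [15]. We prove the versions we need.

### 1.3 Remark on Paper Organization

Section 2 defines the models and states three estimates. Section 3 proves the positive results, and Section 4 gives the counterexample. Section 5 records the limits of the results. The appendices prove the lemmas.

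## 2 Robust MDPs: Construction and Definitions

### 2.1 Values and Bellman Equations

Let $S,A$ be finite, $r:S\times A\to[0,1]$, and $\gamma\in(0,1)$. At each state $s$ there is a nonempty compact parameter set $\Theta_s$. A parameter $\theta\in\Theta_s$ determines transition laws $(p^\theta_{s,a})_{a\in A}$, continuously in $\theta$. A time-homogeneous adversary chooses $\boldsymbol\theta=(\theta_s)\in\prod_s\Theta_s$ once. For an initial law $\mu$, put

$$J(\mu,\pi,\boldsymbol\theta)=(1-\gamma)\,\mathbb E_\mu^{\pi,\boldsymbol\theta}\sum_{t\ge0}\gamma^tr(X_t,A_t),\qquad v(\mu)=\sup_\pi\inf_{\boldsymbol\theta}J(\mu,\pi,\boldsymbol\theta).$$

The supremum is over randomized history-dependent policies. Write $v_{\rm det}$ for the value over deterministic history-dependent policies. For $w:S\to\mathbb R$, let $\|v-w\|=\sup_\mu|v(\mu)-\mu w|$ and

$$\Delta_w(s,a,\theta)=(1-\gamma)r(s,a)+\gamma\,p^\theta_{s,a}w-w(s).$$

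Let $\zeta$ be an independent time with $\mathbb P(\zeta>t)=\gamma^t$, and let $N_s$ count the visits to $s$ before $\zeta$. Then $\sum_s\mathbb EN_s=1/(1-\gamma)$, and telescoping gives

$$J(\mu,\pi,\boldsymbol\theta)-\mu w=\mathbb E\sum_{t<\zeta}\Delta_w(X_t,A_t,\theta_{X_t}).\tag{1}$$

The usual robust Bellman equation is

$$\max_{\phi\in\mathcal P(A)}\ \min_{\theta\in\Theta_s}\ \sum_a\phi(a)\Delta_w(s,a,\theta)=0,\qquad s\in S.\tag{2}$$

Adding $w(s)$ to both sides gives a fixed-point equation for a monotone $\gamma$-contraction. So (2) has a unique solution $u^*$, with values in $[0,1]$. The same argument applies to (4) and (8) below. By (1), a maximizing stationary policy guarantees $\mu u^*$.

### 2.2 Diffusive Models

Fix $d$, $A$, $\kappa\in(0,1/d]$ and $L\ge0$. Let $S=\{0,\dots,n-1\}^d$ and $\gamma=1-n^{-2}$. Write $s^{\pm i}=s\pm e_i$, with one of two boundary conventions.

- In a *periodic* model, coordinates are taken modulo $n$.
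- In a *blocked* model, a move out of $S$ leaves the state unchanged, as in a finite-buffer queue.

A parameter $\theta=(\sigma,b)$ specifies variances $\sigma_{a,i}$ and drifts $b_{a,i}$ such that

$$\sigma_{a,i}\ge\kappa,\qquad \sum_i\sigma_{a,i}\le1,\qquad |b_{a,i}|\le L.$$

Under action $a$, the state moves to $s^{\pm i}$ with probability $\frac12(\sigma_{a,i}\pm b_{a,i}/n)$ and otherwise stays. Thus

$$p^\theta_{s,a}w-w(s)=\sum_i\Big(\tfrac12\sigma_{a,i}D_iw(s)+\tfrac1n b_{a,i}\,\partial_iw(s)\Big),\tag{3}$$

where $D_iw(s)=w(s^{+i})+w(s^{-i})-2w(s)$ and $\partial_iw(s)=\frac12(w(s^{+i})-w(s^{-i}))$.

Let $\Sigma_s$ be the set of variance profiles $\sigma$ occurring in $\Theta_s$, and let $B_s(\sigma)=\{b:(\sigma,b)\in\Theta_s\}$. All finite-dimensional norms $|\cdot|$ are maximum norms.

**Assumption 1.** For all $s$, all $\sigma,\sigma'\in\Sigma_s$ and all $b\in B_s(\sigma)$, we have $\operatorname{dist}(b,B_s(\sigma'))\le L|\sigma-\sigma'|$.

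This holds for product sets $\Theta_s=\Sigma_s\times B_s$. With $L$ large enough, it also holds whenever distinct variance profiles are a fixed distance apart. We call a model with these properties *diffusive*. No convexity or regularity in $s$ is assumed.

Positive constants $C,c,\alpha$ depend only on $d,|A|,\kappa,L$ and may change between lines. We take $n$ larger than such a constant. In particular, each attempted move has probability at least $\kappa/4$.

Our candidate for the value is the solution $u^\circ$ of

$$\min_{\sigma\in\Sigma_s}\ \max_{\phi\in\mathcal P(A)}\ \min_{b\in B_s(\sigma)}\ \sum_a\phi(a)\Delta_w(s,a,(\sigma,b))=0,\qquad s\in S.\tag{4}$$

If the variance is known, this is (2). If the drift is known, it is the inf-sup equation of [1].

**Definition 1.** A *statewise equation* for periodic models of size $n$ has the form

$$w(s)=\Phi\big(r(s,\cdot),\Theta_s,w(s+\cdot)\big),\qquad s\in S.$$

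The function $\Phi$ is arbitrary, subject to two requirements.

1. The equation has a unique solution for every model.
2. If $\Theta_s$ is a singleton and the action at $s$ affects neither reward nor transition, the right side is $(1-\gamma)r+\gamma pw$.

Equations (2) and (4) are statewise.

### 2.3 Estimates for Controlled Walks

An *admissible walk* is an adapted process on $S$ whose conditional step laws have the above form, with adapted coefficients satisfying the same bounds. The state process is admissible under every policy and every fixed or random adversary. Put $\|f\|_2^2=n^{-d}\sum_sf(s)^2$.

**Lemma 1.** In every dimension, an admissible walk satisfies $\mathbb EN_s\le Cn$ and $\mathbb EN_s^2\le Cn\,\mathbb EN_s$.

**Lemma 2.** Let $d\le2$.

(a) Every admissible walk satisfies $n^{-2}\sum_sf(s)\mathbb EN_s\le C\|f\|_2$ for $f\ge0$.

(b) The function $K=1+\sum_i(n|\partial_iu^\circ|+n^2|D_iu^\circ|)$ satisfies $\|K\|_2\le C$.

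**Lemma 3.** For $d=2$, every admissible walk satisfies $\sum_s\mathbb P(N_s>0)\le Cn^2(\log n)^{-\alpha}$.

## 3 Dynamic Programming Principles at Large Scale

### 3.1 The Adversary Can Conceal the Drift

**Theorem 1.** In every dimension, every diffusive model satisfies $v(\mu)\le\mu u^\circ+Cn^{-1/2}$ for all $\mu$.

*Proof.* Let $\sigma_s$ attain the outer minimum in (4). By the minimax theorem, there is a finitely supported law on $B_s(\sigma_s)$ whose mean $\bar b_s$ satisfies

$$\Delta_{u^\circ}(s,a,(\sigma_s,\bar b_s))\le0\quad\text{for all }a.$$

Draw the $b_s$ independently from these laws, and let $\theta_s=(\sigma_s,b_s)$. It suffices to bound the average of $J$ for an arbitrary policy.

Let $\mathcal F_t$ be the observed history, including $A_t$, and put $M_t^s=\mathbb E[b_s\mid\mathcal F_t]-\bar b_s$. The posterior is a product measure. Its factor at $s$ changes only after a visit to $s$.

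Each transition probability either does not depend on $b_s$, or is at least $\kappa/4$ and varies by $O(1/n)$. The increments of the martingale $M^s$ are therefore at most $(C/n)\mathbf 1\{X_t=s\}$. Doob's inequality gives

$$\mathbb E\max_{t\le\zeta}|M_t^s|^2\le Cn^{-2}\,\mathbb EN_s.\tag{5}$$

Let $g(s)=\max_{i,\pm}|u^\circ(s^{\pm i})-u^\circ(s)|$. By (3),

$$\mathbb E[\Delta_{u^\circ}(X_t,A_t,\theta_{X_t})\mid\mathcal F_t]\le\frac Cn|M_t^{X_t}|\,g(X_t).\tag{6}$$

We next bound $g$ along the trajectory. Put $z_t=1-u^\circ(X_t)\in[0,1]$. Since $|M_t^s|\le2L$, inequality (6) implies $\mathbb E[z_{t+1}-z_t\mid\mathcal F_t]\ge-Cg(X_t)/n-n^{-2}$. Hence

$$\mathbb E[z_{t+1}^2-z_t^2\mid\mathcal F_t]\ge\frac\kappa4g(X_t)^2-\frac Cn g(X_t)-\frac2{n^2}\ge\frac\kappa8g(X_t)^2-\frac C{n^2}.$$

Summing up to $\zeta$ gives $\sum_sg(s)^2\mathbb EN_s\le C$.

Finally, combine (1), (5), (6), Lemma 1 and Cauchy–Schwarz. The average of $J-\mu u^\circ$ is at most

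$$\frac Cn\sum_sg(s)\,\mathbb E\Big[N_s\max_{t\le\zeta}|M_t^s|\Big]\le Cn^{-3/2}\sum_sg(s)\,\mathbb EN_s\le Cn^{-1/2}.\qquad\blacksquare$$

**Corollary 1.** Suppose that $\Theta_s=\Sigma_s\times B_s$ with $\Sigma_s$ convex for every $s$. Then $\|v-u^*\|\le Cn^{-1/2}$ in every dimension. The same bound holds for the value over randomized Markov policies.

*Proof.* After minimization over $b$, the expression in (4) is affine in $\sigma$ and concave in $\phi$. The minimax theorem gives $u^\circ=u^*$. A stationary policy guarantees $\mu u^*$, and Theorem 1 gives the upper bound. ∎

### 3.2 Dimensions One and Two

**Theorem 2.** Let $d\le2$. Every diffusive model has a deterministic history-dependent policy $\pi$ such that, for all $\mu$,

$$\mu u^\circ-\epsilon_n\le\inf_{\boldsymbol\theta}J(\mu,\pi,\boldsymbol\theta)\le v_{\rm det}(\mu)\le v(\mu)\le\mu u^\circ+Cn^{-1/2}.$$

Here $\epsilon_n=Cn^{-1/3}$ for $d=1$, and $\epsilon_n=C(\log n)^{-\alpha}$ for $d=2$.

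*Proof.* By Theorem 1, only the first inequality needs proof.

**The policy.** Fix an integer $m$ with $2|A|\le m\le n$. At each state $s$, group successive visits into rounds of $m$ visits, numbered $j=0,1,\dots$. Each round starts by playing every action once. Call these plays *probes*.

For each $i$, fix a neighbor $s^{\pm i}\ne s$. At the start of round $j\ge1$, estimate $\sigma_{a,i}$ by twice the fraction of the $j$ earlier probes of $a$ that led to this neighbor. Let $\hat\sigma_j$ be a point of $\Sigma_s$ nearest to the estimate. Choose $\hat\sigma_0\in\Sigma_s$ arbitrarily.

Let $\phi_j$ attain the maximum in (4) for $w=u^\circ$ and $\sigma=\hat\sigma_j$. Schedule the round so that each action is played $m\phi_j(a)$ times, up to an error of at most $|A|+2$.

**The loss at one state.** Fix the adversary, with $\theta_s=(\sigma,b)$. Since (4) takes a minimum over variance profiles,

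$$\sum_a\phi_j(a)\Delta_{u^\circ}(s,a,(\hat\sigma_j,b'))\ge0\quad\text{for all }b'\in B_s(\hat\sigma_j).$$

By (3), $\Delta_{u^\circ}(s,a,\cdot)$ is bounded by $CK(s)/n^2$ and is Lipschitz with the same constant. Assumption 1 now shows that a complete round contributes at least

$$-CK(s)n^{-2}\big(1+m|\hat\sigma_j-\sigma|\big)$$

to the sum in (1). Round zero and the final incomplete round each contribute at least $-CmK(s)n^{-2}$.

Sample in advance an infinite sequence of independent probe outcomes for each action at $s$. Let $\xi_j$ be the deviation of the $j$th estimate from its mean, in maximum norm. The bias is at most $L/n$, so $|\hat\sigma_j-\sigma|\le2\xi_j+2L/n$. Define

$$Z_s=\sum_{j\ge1}(\xi_j-1/m)_+ .$$

Hoeffding's inequality gives $\mathbb EZ_s\le C\sum_jj^{-1/2}e^{-cj/m^2}\le Cm$. On every path, the total contribution of $s$ is at least

$$-CK(s)n^{-2}\Big[N_s/m+m(1+Z_s)\mathbf 1\{N_s>0\}\Big].$$

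No probe outcome at $s$ is used before the first visit to $s$. Therefore $Z_s$ is independent of $\{N_s>0\}$.

**Summing over states.** Put $R=\sum_s\mathbb P(N_s>0)$. By (1), Lemma 2 and Cauchy–Schwarz,

$$\mu u^\circ-J\le\frac Cm+\frac{Cm^2}{n^2}\sum_sK(s)\mathbb P(N_s>0)\le\frac Cm+Cm^2n^{d/2-2}R^{1/2}.\tag{7}$$

For $d=1$, use $R\le n$ and take $m$ of order $n^{1/3}$. For $d=2$, use Lemma 3 and take $m$ of order $(\log n)^{\alpha/6}$, with the exponent $\alpha$ of that lemma. ∎

For $d=2$, the controller thus attains the value it would have if every variance were announced, although it visits a vanishing fraction of the states.

### 3.3 The Return-Weighted Equation

We first consider an arbitrary finite RMDP. For each $s$, choose a function $h_s:S\to[0,1]$, and assume that

$$\varepsilon:=\min_{s,a,\theta}(1-p^\theta_{s,a}h_s)>0.$$

The *local game* at $s$ is played as follows. The adversary fixes $\theta\in\Theta_s$. In each round, the controller chooses $a$ and observes $y\sim p^\theta_{s,a}$. Another round is then played with probability $h_s(y)$.

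A *local rule* $\tau$ is a randomized history-dependent strategy in this game. Let $\nu^{\tau,\theta}(a)$ be the expected number of plays of $a$. The sum of these numbers lies in $[1,1/\varepsilon]$. Normalizing them gives $\phi^{\tau,\theta}\in\mathcal P(A)$. The *return-weighted equation* is

$$\sup_\tau\ \inf_{\theta\in\Theta_s}\ \sum_a\phi^{\tau,\theta}(a)\Delta_w(s,a,\theta)=0,\qquad s\in S.\tag{8}$$

For $h_s=0$ this is (2). The weights should approximate the probability of another visit to $s$. With $T_s=\inf\{t\ge0:X_t=s\}$, define

$$\delta=\sup\big|\mathbb E_y^{\pi,\boldsymbol\theta}\gamma^{1+T_s}-h_s(y)\big|.$$

The supremum is over all $\pi,\boldsymbol\theta,s$ and all states $y$ that can follow $s$ in one step.

**Theorem 3.** In any finite RMDP with $\varepsilon>0$, the solution $w$ of (8) satisfies

$$\|v-w\|\le\frac{\delta\,\|\Delta_w\|_\infty}{\varepsilon(1-\gamma)}.$$

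*Proof.* Give each local game the payoff $\Delta_w$ per round, and fix $\eta>0$. Every expected continuation payoff has absolute value at most $\bar U=\|\Delta_w\|_\infty/\varepsilon$.

In the RMDP, fix $s$ and let $I_k=\mathbf 1\{N_s\ge k\}$. Let $H_k$ list the actions and successor states at the first $k-1$ visits to $s$. Let $\Delta_k$ be the summand of (1) at the $k$th visit, and $y_k$ its successor state.

Given $I_k=1$ and the history through $y_k$, the probability that $I_{k+1}=1$ is within $\delta$ of $h_s(y_k)$. This also holds for a random adversary, by averaging. Hence, for any function $U$ bounded by $\bar U$,

$$\big|\mathbb E[I_{k+1}U(H_{k+1})]-\mathbb E[I_kh_s(y_k)U(H_{k+1})]\big|\le\delta\bar U\,\mathbb EI_k.\tag{9}$$

**Lower bound.** At each $s$, follow a local rule that makes the sum in (8) at least $-\eta$ for every $\theta$. Fix the adversary, and let $U$ be this rule's expected continuation payoff. Then $U(\emptyset)\ge-\eta/\varepsilon$, and

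$$\mathbb E[I_kU(H_k)]=\mathbb E\big[I_k(\Delta_k+h_s(y_k)U(H_{k+1}))\big].\tag{10}$$

By (9) and telescoping, state $s$ contributes at least $-\eta/\varepsilon-\delta\bar U\,\mathbb EN_s$ to (1).

**Upper bound.** Consider the functions $\theta\mapsto\sum_a\nu^{\tau,\theta}(a)\Delta_w(s,a,\theta)$, indexed by $\tau$. Each has a nonpositive infimum by (8). They form a convex family, because a mixture of rules is equivalent to a rule. They are equicontinuous, because the game lasts more than $k$ rounds with probability at most $(1-\varepsilon)^k$.

Apply the finite-dimensional minimax theorem on a sufficiently fine finite net of $\Theta_s$. It gives a prior against which every local rule earns at most $\eta$.

Draw the $\theta_s$ independently from these priors, and let $U$ be the Bayes-optimal continuation payoff of the local game. Under any policy, the posterior of $\theta_s$ at the $k$th visit depends only on $H_k$. Therefore (10) holds with "$\ge$", and $U(\emptyset)\le\eta$. State $s$ contributes at most $\eta+\delta\bar U\,\mathbb EN_s$.

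Sum both bounds over $s$ and let $\eta\downarrow0$. ∎

We now return to diffusive models. Call $s$ even or odd according to the parity of $\sum_is_i$. Fix a probability vector $q$ with $q_i\ge\kappa$. Put $q(s)=(1/d,\dots,1/d)$ at even states and $q(s)=q$ at odd states. The *reference walk* on $\mathbb Z^d$ moves from $x$ to $x\pm e_i$ with probability $q_i(x)/2$.

**Lemma 4.** Consider a periodic diffusive model with $d\ge3$ in which every $\sigma_a$ occurring at $s$ is a scalar multiple of $q(s)$. Suppose that either $q$ is uniform, or $n$ is even and all drifts vanish.

Set $h_s(s)=1$. For a neighbor $y$, let $h_s(y)$ be the probability that the reference walk from $y$ hits $s$. Then $\varepsilon\ge c$ and $\delta\le Cn^{-\alpha}$, and the solution of (8) satisfies $\|\Delta_w\|_\infty\le Cn^{-2}$. The constants may also depend on $q$.

Call a model *isotropic* if $\sigma_{a,i}$ never depends on $i$. Let $\rho_d$ be Pólya's constant, the return probability of simple random walk on $\mathbb Z^d$. Theorem 3 and Lemma 4 with uniform $q$ give the following.

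**Theorem 4.** In an isotropic periodic diffusive model with $d\ge3$, let $w$ solve (8) with $h_s(s)=1$ and $h_s(y)=\rho_d$ for $y\ne s$. Then $\|v-w\|\le Cn^{-\alpha}$.

## 4 Counterexample: No Statewise Equation in Dimension Three or More

### 4.1 A Lattice Learning Problem

We place a noisy version of the two-kernel game of [1] at every second state. Take a periodic model with even $n$, $A=\{1,2\}$, $\kappa=1/(2d)$ and zero drift.

- At an **even state**, the reward is $1$ and the adversary chooses $\theta\in\{1,2\}$. If $a=\theta$, then $\sigma_{a,i}=1/(2d)$, so the state stays put with probability $1/2$. If $a\ne\theta$, then $\sigma_{a,i}=1/d$, so it moves.
- At an **odd state**, the reward is $0$ and $\sigma_{a,i}=q_i$ for both actions.

Call this model $\mathcal M_q$. Let $\rho(q)$ be the probability that the reference walk returns to the origin.

**Proposition 1.** The following hold uniformly over initial laws, as even $n\to\infty$.

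(a) In every dimension, $\mu u^*\to4/7$ and $\mu u^\circ\to2/3$. Hence $v\to2/3$ for $d\le2$.

(b) For $d=2$ and uniform $q$, we have $v(\mu)\le\mu u^\circ-c/\log n$.

(c) For $d\ge3$, we have $v\to V(\rho(q))$, where

$$V(\rho)=\frac{6+\rho-3\rho^2}{10+\rho-5\rho^2}$$

is strictly increasing on $[0,1]$.

*Proof.* By uniqueness and translation invariance, the solutions of (2), (4) and (8) take one value $w_e$ at even states and one value $w_o=\gamma w_e$ at odd states. For (8) we use the weights of Lemma 4.

Since $w_e\ge w_o$, the controller minimizes the average probability of moving from an even state. If $\lambda$ is the min-max value of that probability in the equation considered, then

$$w_e=1-\gamma+\gamma\big(w_e-\lambda(w_e-w_o)\big),\qquad\text{so}\qquad w_e=\frac1{1+\gamma\lambda}.$$

(a) Equation (2) has $\lambda=3/4$, and equation (4) has $\lambda=1/2$. The last assertion follows from Theorem 2.

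(b) The quantity $\Delta_{u^\circ}$ vanishes except when a wrong action is played at an even state. There it is at most $-c/n^2$. Draw the parameters independently and uniformly. The first action at each even state is then wrong with probability $1/2$.

The sequence of moves is a simple random walk on the torus, and each stay lasts at most two steps on average. So

$$\mathbb EN_s\le C\,\mathbb P(N_s>0)\sum_{j\ge0}\gamma^j\big((j+1)^{-1}+n^{-2}\big)\le C\log n\;\mathbb P(N_s>0).$$

The even states receive at least $cn^2$ visits in expectation. The claim follows from (1).

(c) By Theorem 3 and Lemma 4, it suffices to solve (8). Write $\rho=\rho(q)$. In the local game at an even state, each move ends the game with probability $1-\rho$. The direction of a move carries no information about $\theta$.

The expected number of moves is $1/(1-\rho)$ under every rule. If $W$ is the expected number of wrong plays, the expected number of all plays is $2/(1-\rho)-W$. The average probability of moving is therefore

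$$\frac1{2-(1-\rho)W}.$$

It remains to minimize the worst-case $W$. A stay reveals $\theta$. Until the first stay, a deterministic rule follows a sequence $a_0,a_1,\dots$. Under the uniform prior, its expected number of wrong plays up to that time is

$$\frac12\sum_{k\ge0}\rho^k\,2^{-\#\{j<k:\ a_j\ne a_k\}}.\tag{11}$$

A minimizing sequence exists by compactness. We claim that it always chooses a least-tried action, an elementary analogue of Feldman's rule [16].

Suppose it chooses action 1 when that action has been tried more often than action 2. Continuing with 1 forever is worse than continuing with 2 forever. Otherwise, the run of 1s ends with a pair $(1,2)$ that starts at some time $k$, with trial counts $i>j$. Swapping this pair reduces (11) by

$$\tfrac12\rho^k(1-\rho/2)(2^{-j}-2^{-i})>0.$$

This proves the claim. The minimum of (11) is thus

$$\frac12\sum_k\rho^k2^{-\lceil k/2\rceil}=\frac{2+\rho}{4-2\rho^2}.$$

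This bounds the worst-case $W$ from below for randomized rules as well. It is attained for both values of $\theta$ by choosing the first action uniformly, alternating until a stay, and then keeping the correct action. Hence

$$\frac1\lambda=\frac32+\frac{\rho}{4-2\rho^2}.$$

This expression is strictly increasing in $\rho$, and $1/(1+\lambda)=V(\rho)$. ∎

For uniform $q$ and $d=3$, the value $\rho_3\approx0.3405$ gives $V(\rho_3)\approx0.614$.

### 4.2 The Impossibility Theorem

**Theorem 5.** Let $d\ge3$, $|A|\ge2$ and $\kappa\le1/(2d)$. There is $c>0$ such that the following holds for all sufficiently large even $n$. For every statewise equation, there is a periodic diffusive model with zero drift and $|\Theta_s|\le2$ whose solution $w$ satisfies $\|v-w\|\ge c$.

*Proof.* We use the models $\mathcal M_q$, duplicating an action if $|A|>2$. Put $\chi_q(\xi)=\sum_iq_i\cos\xi_i$, and let $\chi$ correspond to uniform $q$. Two steps of the reference walk have characteristic function $\chi\chi_q$. Therefore

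$$\frac1{1-\rho(q)}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\xi}{1-\chi(\xi)\chi_q(\xi)}.$$

For $d\ge3$, the integral is finite. It is strictly convex in $q$ and invariant under permutations of the coordinates. Its unique minimizer is thus the uniform vector.

Fix a nonuniform $q$ with $q_i\ge1/(2d)$. By Proposition 1(c), the values of $\mathcal M_q$ and $\mathcal M_{\rm unif}$ converge to different constants.

Now let $w$ solve a given statewise equation for $\mathcal M_{\rm unif}$. By uniqueness, $w$ is invariant under even translations, so it is constant on each parity class. The two models have identical data at even states. At odd states, both equations reduce to $w_o=\gamma w_e$. Hence $w$ also solves the equation for $\mathcal M_q$.

For large $n$, this function differs from one of the two values by at least $\frac13\big(V(\rho(q))-V(\rho_d)\big)$. ∎

## 5 Concluding Remarks

In diffusive models, the failure of the DPP found in [1] persists at leading order only through variance ambiguity. For $d\le2$, changing the order of optimization repairs it. For $d\ge3$, no statewise repair covers all models, because states with no decision and no ambiguity still affect how much can be learned elsewhere.

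The proofs use nearest-neighbor moves and uniform ellipticity. We have not determined the best exponent in two dimensions or the value of general anisotropic models with $d\ge3$. Markov controllers are treated only in Corollary 1.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** On the one-dimensional path or cycle, choose $\psi$ with second difference $\mathbf 1_{\{s_1\}}-1/n$. This is possible because the right side sums to zero. The increments of $\psi$ are at most $1$ in absolute value, so its oscillation is at most $n$.

Apply $\psi$ to the first coordinate of $X_t$. By (3), its conditional drift is at least $\frac\kappa2\mathbf 1\{X_t=s\}-C/n$. Summing up to $\zeta$ gives $\mathbb EN_s\le Cn$.

For the second moment, $N_s^2$ is at most twice the sum, over visits to $s$, of the number of visits from that one onward. Apply the first bound at each visit and use the memorylessness of $\zeta$. ∎

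**Proof of Lemma 2.** Let $P$ be a Markov kernel of the form (3), with coefficients $\sigma_i(s),b_i(s)$. For a large constant $\Lambda$, put $k(s)=\Lambda n^{-2}\sum_i\sigma_i(s)/2$. We claim that every $w$ satisfies

$$\|w\|_\infty+\sum_i\big(n\|\partial_iw\|_2+n^2\|D_iw\|_2\big)\le Cn^2\|(P-I-k)w\|_2.\tag{12}$$

Set $y_i=(D_i-\Lambda n^{-2})w$. Then

$$(P-I-k)w=\tfrac12\sum_i\sigma_iy_i+\tfrac1n\sum_ib_i\partial_iw.$$

The $D_i$ are commuting, symmetric and negative semidefinite. For $d=2$, this gives $\langle y_1,y_2\rangle\ge0$. Sum the identity

$$\frac{(\sigma_1y_1+\sigma_2y_2)^2}{\sigma_1\sigma_2}=\frac{\sigma_1}{\sigma_2}y_1^2+\frac{\sigma_2}{\sigma_1}y_2^2+2y_1y_2$$

over $S$. We obtain $\sum_i\|y_i\|_2\le C\|\sum_i\sigma_iy_i\|_2$, with $C$ independent of $\Lambda$. For $d=1$, this inequality is immediate.

The spectral theorem and $\|\partial_iw\|_2^2\le\langle w,-D_iw\rangle$ give

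$$\|D_iw\|_2\le\|y_i\|_2,\qquad \|w\|_2\le\frac{n^2}\Lambda\|y_i\|_2,\qquad \|\partial_iw\|_2\le\frac n{\sqrt\Lambda}\|y_i\|_2.$$

For large $\Lambda$, the drift term can be absorbed. This proves (12) with $\|w\|_2$ in place of $\|w\|_\infty$.

Expand $w$ in the Fourier basis in the periodic case and the cosine basis in the blocked case. The normalized basis functions are bounded by $2$. At frequency $j$, the eigenvalue of $-\sum_iD_i$ is at least $c|j|^2/n^2$. Since $\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-2}<\infty$, Cauchy–Schwarz gives

$$\|w\|_\infty\le C\Big(\|w\|_2+n^2\sum_i\|D_iw\|_2\Big).$$

This proves (12).

(a) Maximizing $\mathbb E\sum_{t<\zeta}f(X_t)$ over admissible walks is a discounted MDP with compact action sets. It therefore suffices to treat a Markov kernel $P$. Since $k>0$, we can solve $(I-P+k)w=n^{-2}f$. Then

$$n^{-2}\mathbb E\sum_{t<\zeta}f(X_t)=\mathbb E[w(X_0)-w(X_\zeta)]+\mathbb E\sum_{t<\zeta}(kw)(X_t)\le(2+\Lambda)\|w\|_\infty\le C\|f\|_2.$$

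(b) Choose optimizers in (4) and average over actions. This gives $u^\circ=(1-\gamma)\bar r+\gamma Pu^\circ$, with $P$ of the form (3) and $0\le\bar r\le1$. Hence $\|(P-I-k)u^\circ\|_\infty\le C/n^2$, and (12) applies. ∎

## Appendix B. Proof of Lemma 3

We first consider an admissible walk $Y$ on $\mathbb Z^2$ with zero drift.

**Step 1: time spent in a square.** Let $Q$ be a square whose side $k\ge2$ is a power of two, and suppose that $Y_0\in Q$. We show that, during the first $k^2$ steps:

- the expected time in any $F\subset Q$ is at most $Ck^2(|F|/|Q|)^{1/2}$;
- the expected time in each quadrant $Q'$ of $Q$ is at least $ck^2$.

For bounded $k$, the first bound is trivial and the second follows from ellipticity. For large $k$, the first is Lemma 2(a) applied to $Y$ modulo $k$.

For the second, realize $Y_t=Y_0+(W^1_{n_1(t)},W^2_{n_2(t)})$. Here $W^1,W^2$ are independent simple random walks, and $n_i(t)$ counts the moves along axis $i$. By the invariance principle, with probability at least $c$, both $Y_0^i+W^i_j$ lie in the corresponding sides of $Q'$ for all $\kappa k^2/4\le j\le k^2$.

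Chebyshev's inequality gives $n_i(k^2/2)\ge\kappa k^2/4$ for both $i$, with probability at least $1-C/k^2$. On the intersection of these events, $Y_t\in Q'$ for $k^2/2\le t<k^2$. This proves the second bound.

**Step 2: a lower bound for arbitrary sets.** Let $\ell\ge4$ be a power of two, and put $\gamma_\ell=1-\ell^{-2}$. Let $Q_0$ be a square of side $\ell$ containing $Y_0$. Define

$$G(F)=\mathbb E\sum_t\gamma_\ell^t\mathbf 1\{Y_t\in F\}.$$

We claim that there is a constant $\beta\ge1$ such that

$$G(F)\ge c\ell^2(|F|/\ell^2)^\beta\quad\text{for all }F\subset Q_0.\tag{13}$$

Consider a dyadic subsquare $Q$ of side $k\ge2$. Cover the visits to $Q$ by disjoint time intervals of length $k^2$, each starting at the first visit not yet covered. Within an interval, the discount changes by a factor of at most $4$. Step 1 gives

$$G(F)\le C(|F|/|Q|)^{1/2}G(Q)\quad(F\subset Q),\qquad G(Q')\ge cG(Q),\qquad G(Q_0)\ge c\ell^2.$$

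Call a dyadic square $Q$ *full* for $F$ if $|Q\setminus F|\le\eta|Q|$. For a sufficiently small constant $\eta$, this implies $G(F\cap Q)\ge G(Q)/2$.

Suppose that $F$ is nonempty and $Q_0$ is not full. The maximal full squares cover $F$. Let $F'$ be the union of their parents. It is a disjoint union of squares that are not full, each with a full child. Consequently,

$$|F'|\ge|F|/(1-\eta),\qquad G(F')\le CG(F).$$

Repeat this construction with $F'$ in place of $F$. After at most $C\log(\ell^2/|F|)$ repetitions, $Q_0$ is full. This proves (13).

**Step 3: counting returns at different scales.** Let $R_T$ be the number of sites visited before time $T$, and put $f=\mathbb ER_T/T$. Let $t(x)$ be the time of the first visit to $x$. For each power of two $\ell\ge4$ with $m=\ell^2/8\le T$, define

$$F_{\ell,u}=\{x:\ u-m<t(x)\le u,\ |x-Y_u|<\ell/2\}.$$

Consider

$$\Xi=\sum_\ell\ell^{-2}\sum_{u<2T}\sum_{t\ge u}\gamma_\ell^{t-u}\mathbf 1\{Y_t\in F_{\ell,u}\}.$$

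Fix $t$, and put $j=t-t(Y_t)$. At scale $\ell$, at most $\min(j+1,m)$ values of $u$ contribute, and each has $t-u\ge j-m$. Their total weight is at most

$$C\min\{(j+1)/\ell^2,1\}\,e^{-j/\ell^2}.$$

The sum of this bound over dyadic $\ell$ is at most $C$. The times $t\ge2T$ contribute at most $\ell^2$ in total at scale $\ell$. Therefore $\Xi\le CT$ on every path.

For a lower bound, suppose that time $t<T$ is a first visit. For each $u\in[t,t+m)$, Chebyshev's inequality shows that $Y_t\in F_{\ell,u}$ with conditional probability at least $1-4m/\ell^2=1/2$. Hence

$$\frac1{2T}\sum_{u<2T}\mathbb E\frac{|F_{\ell,u}|}{\ell^2}\ge\frac f{32}.$$

The set $F_{\ell,u}$ is known at time $u$ and lies in a square of side $\ell$ containing $Y_u$. By (13) and Jensen's inequality, each scale contributes at least $cTf^\beta$ to $\mathbb E\Xi$. There are at least $c\log T$ scales for large $T$. It follows that

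$$\mathbb ER_T\le CT(\log T)^{-1/\beta}.\tag{14}$$

**Step 4: drift and boundaries.** Divide time into blocks of length $T=\lceil\sqrt n\rceil$. The expected number of blocks starting before $\zeta$ is at most $1+n^2/T$.

Blocks starting within distance $T$ of a face of $S$ together visit at most $CnT$ states. Any other block can be coupled with a zero-drift admissible walk on $\mathbb Z^2$, with failure probability at most $CT/n$. By (14),

$$\sum_s\mathbb P(N_s>0)\le CnT+\frac{Cn^2}T\Big(T(\log T)^{-1/\beta}+\frac{T^2}n\Big)\le Cn^2(\log n)^{-1/\beta}.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 4

Let $\bar P$ be the kernel of the reference walk on the torus. Each transition law has the form

$$p-I=\lambda(\bar P-I)+\frac1n\sum_ib_i\partial_i,\qquad\lambda\in[d\kappa,1].\tag{15}$$

**Return probabilities.** At least $\lfloor j/2\rfloor$ of the first $j$ reference steps are uniform. Fourier inversion therefore gives

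$$\bar P^j(x,y)\le C(j^{-d/2}+n^{-d}).$$

On $\mathbb Z^d$, the bound is $Cj^{-d/2}$. The reference walk is thus transient and irreducible, so $h_s(y)\le1-c$ for neighbors $y$. Since a move has probability at least $d\kappa$, we get $\varepsilon\ge c$.

For $y=s$, the error in the definition of $\delta$ is $n^{-2}$. Now start at a neighbor $y$ and record only the moves. Under every policy and adversary, each conditional move law differs from the reference law by a relative error $O(1/n)$.

Put $j_0=\lceil\sqrt n\rceil$. The first $j_0$ moves can be coupled with the reference walk, with failure probability at most $Cj_0/n$. They take expected time $O(j_0)$, so discounting during them has effect $O(j_0/n^2)$. The reference walk on $\mathbb Z^d$ hits $s$ after move $j_0$ with probability at most $Cj_0^{-1/2}$.

For $k\ge1$, the likelihood ratio of the first $\lceil kn^2\rceil$ moves relative to the reference walk has second moment at most $e^{Ck}$. By Cauchy–Schwarz, a hit between moves $j_0$ and $kn^2$ has probability at most

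$$Ce^{Ck}(j_0^{-1/2}+k/n)^{1/2}.$$

Later hits are discounted by at least the factor $e^{-k}$. Taking $k$ to be a sufficiently small multiple of $\log n$ gives $\delta\le Cn^{-\alpha}$.

**The bound on $\Delta_w$.** Choose nearly optimal rules and parameters in (8). Pass to convergent subsequences of the action frequencies and parameters. This gives $w=(1-\gamma)\bar r+\gamma Pw$, where $P$ has the form (15) with state-dependent coefficients.

Put $\Gamma=\|(\bar P-I)w\|_\infty$. If all drifts vanish, then $\Gamma\le C/n^2$, and (15) gives the result. Otherwise $q$ is uniform, and

$$\Gamma\le\frac C{n^2}+\frac Cn\max_i\|\partial_iw\|_\infty.$$

The semigroup $P_t=e^{t(\bar P-I)}$ of simple random walk satisfies the standard bound $\|\partial_iP_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$. From

$$w=P_tw-\int_0^tP_u(\bar P-I)w\,du$$

we obtain $\|\partial_iw\|_\infty\le C(t^{-1/2}+t^{1/2}\Gamma)$. Take $t=(\eta n)^2$, with $\eta$ a sufficiently small constant, and absorb the term containing $\Gamma$. Then $\Gamma\le C/n^2$ and $\|\partial_iw\|_\infty\le C/n$. By (15), $\|\Delta_w\|_\infty\le C/n^2$. ∎
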